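\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ai}{Ai}
\allowdisplaybreaks

\begin{document}
\title{Sharp Fluid Approximation Errors for Weakly Coupled Scalar Sub-Systems, with an Airy Correction in the Smooth Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the difference between the relative value function $V$ of a weakly coupled average cost problem and its \emph{fluid value function} $J$. Zhang, Cui, Lau and Liu bounded it by $O(n^{3/2}\sqrt{\log\log n})$ at states of size $n$, with no gain from a small coupling strength $\epsilon$. We consider their model with unconstrained states, compact action sets, finite variance disturbances, and mean velocities that cover a ball around zero. For scalar sub-system states we prove the bound $O(n+\epsilon^{1/2}n^{3/2})$. Suppose also that $\epsilon$ is small, the actions are scalar, the dynamics are smooth with monotone rate functions of constant curvature sign, and the disturbances have positive variances and finite third moments. Then $V=J+W+O(n+\epsilon n^{3/2})$, where $W$ is an explicit term that scales as $\epsilon^{1/3}n^{4/3}$ and involves the first zero of the derivative of the Airy function. In both results the coupling-dependent error term is sharp. When the coupling is \emph{competitive}, as it is for mutual interference, the remainder improves to $O(n+\epsilon^{2/3}n^{4/3})$. The error at a fixed small coupling then has exact order $n^{4/3}$ along rays with well separated draining times.
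\end{abstract}

\section{Introduction}
Average cost Markov decision processes are a standard model for resource control in networks. Their Bellman equations can rarely be solved in more than a few dimensions, so the relative value function $V$ is often replaced by the value function $J$ of a deterministic fluid model. For queueing networks, the leading order agreement of the two goes back to Meyn \cite{Meyn97,Meyn07}, and B\"auerle \cite{Bauerle} proved that tracking an optimal fluid path is asymptotically optimal. Chen et al.\ \cite{Chen} obtained a linear error bound for a single queue with speed scaling. Braverman, Gurvich and Huang \cite{BGH} bounded the error of a second order approximation for discounted problems.

Zhang, Cui, Lau and Liu \cite{ZCLL} considered $K$ sub-systems that interact through their control actions, with coupling parameters of size at most $\epsilon$. They call the fluid model the \emph{virtual continuous time system} (VCTS), as opposed to the \emph{original discrete time system} (ODTS). Their Theorem 1 states that
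\begin{equation}\label{old}
|V(x)-J(x)|=O\big(|x|\sqrt{|x|\log\log|x|}\big),
\end{equation}
and their Theorem 2 expands $J$ to first order in $\epsilon$. Related expansions for short decision epochs appear in \cite{LZC,WZL}. We know of no improvement of \eqref{old} for this model.

In this paper we determine how the error depends jointly on the state and the coupling. Three difficulties arise.
\begin{itemize}
\item \textbf{A Large Price on a Weak Coupling:} An agent whose state has reached zero must still reject noise. Its corrections slow down the agents that are still draining, at a price of order $\epsilon|x|$. This price need not be small, and the resulting loss is not analytic in $\epsilon$.
\item \textbf{No Smooth Fluid Solution:} The velocity set need not be convex, and we cannot assume bounded second derivatives of $J$. We therefore work with the costate of the exact coupled fluid problem.
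\item \textbf{Matching Bounds over All Policies:} Identifying the leading error requires a lower bound for every policy, and a policy that attains it, both uniformly in $\epsilon$.
\end{itemize}

Write $n=1+|x|$. All our results assume unconstrained states, finite variance and local controllability (Assumption \ref{A1}). Theorem \ref{T1} removes the iterated logarithm from \eqref{old}, which is the easy step, and gives $O(n+\epsilon^{1/2}n^{3/2})$ for scalar sub-system states. The main result is Theorem \ref{T2}. For smooth scalar sub-systems (Assumption \ref{A2}) and small $\epsilon$, it gives an explicit correction $W$ with remainder $O(n+\epsilon n^{3/2})$. For competitive coupling it lowers the exponent in \eqref{old} from $3/2$ to $4/3$. Theorem \ref{T3} shows that the terms $\epsilon^{1/2}n^{3/2}$ and $\epsilon n^{3/2}$ cannot be reduced in their respective classes.

The cube-root scale itself is known in stationary problems. It is the Lagrangian form of the power--delay tradeoff of Berry and Gallager \cite{BG}, extended to several users by Neely \cite{Neely}, and it occurs in the pricing problem of Kim and Randhawa \cite{KR}. The Airy ground state for the potential $|y|$ goes back to Kac \cite{Kac}, and the logarithmic transformation that links it to control is classical \cite{Fleming}. Our contribution is to show that weak coupling produces this effect in the relative value function, and to compute it with uniform remainders.

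\section{System Model and Problem Formulation}
This section describes the dynamics and defines the two value functions.

\subsection{Weakly Coupled Dynamics}
We use the general model of \cite{ZCLL}, with the epoch duration normalized to one. The state is $x=(x_1,\dots,x_K)\in\mathbb R^D$. Agent $k$ chooses $u_k$ in a compact subset $U_k$ of a Euclidean space, and $U=\prod_kU_k$. The dynamics are
\begin{equation}\label{dyn}
x(t+1)=x(t)+b(u(t))+\xi(t),\qquad b_k(u)=f_k\big(u_k,(\epsilon_{kj}u_j)_{j\ne k}\big)+\bar z_k .
\end{equation}
Here $\bar z$ is the mean disturbance and $\xi(t)$ is the centered disturbance. The coupling strength $\epsilon=\max_{k\ne j}|\epsilon_{kj}|$ ranges over a fixed compact interval $[0,\bar\epsilon]$, and each $f_k$ is $C^1$ near the compact set of arguments that can then occur. Let $b_k^0(u_k)=f_k(u_k,0)+\bar z_k$ be the decoupled velocity.

The cost per stage is $\|x\|_w+g(u)$. Here $\|x\|_w$ is an $\ell_1$ norm with positive weights $w_i$, and $g=\sum_kg_k(u_k)$ is continuous and nonnegative.

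\begin{Assumption}[Finite Variance and Local Controllability]\label{A1}
The vectors $\xi(t)$ are i.i.d.\ with mean zero and $\E|\xi|^2<\infty$. The set $b(U)$ contains the closed ball of radius $r>0$ around the origin.
\end{Assumption}

The stated hypotheses of \cite{ZCLL} are only a finite mean and $0\in b(U)$. The proof of \eqref{old} there also uses the law of the iterated logarithm and draining in finite time, and Assumption \ref{A1} secures both. We impose no state-dependent constraints on the actions.

The letters $C$ and $c$ denote positive constants, and $O(\cdot)$ denotes a bound in absolute value. The constants may depend on $K$, $f$, $g$, $U$, $w$, $r$, $\bar\epsilon$ and the disturbance law. They never depend on $x$ or on the $\epsilon_{kj}$.

\subsection{Relative and Fluid Value Functions}
\begin{Definition}[Relative Value Function]\label{DV}
A relative value function $V$ is either of the following.
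\begin{enumerate}
\item[(i)] A Borel solution of
\[
\theta+V(x)=\min_{u\in U}\big[\|x\|_w+g(u)+\E V(x+b(u)+\xi)\big],\qquad V(0)=0,
\]
that is bounded below and grows at most quadratically, with the minimum attained by a Borel policy.
\item[(ii)] A function whose value at each $x$ is a limit point of $V_\beta(x)-V_\beta(0)$ as $\beta\uparrow1$, where $V_\beta$ is the optimal $\beta$-discounted cost.
\end{enumerate}
\end{Definition}
Type (i) is the object used in \cite{ZCLL}. Finite functions of type (ii) always exist, by \eqref{quad} below. Our results hold for every function of either type.

A relaxed control is a measurable family of probability measures $\nu_t$ on $U$, and it drives the VCTS by $\dot{\bar x}=\int b\,d\nu_t$. Relaxation does not alter the Hamilton--Jacobi--Bellman equation. Let $g^\infty=\min\{\int g\,d\nu:\int b\,d\nu=0\}$ be the least steady state cost.

\begin{Definition}[Fluid Value Function]
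Let
\[
J(x)=\inf\ \liminf_{S\to\infty}\int_0^S\Big(\|\bar x(t)\|_w+\int g\,d\nu_t-g^\infty\Big)dt,
\]
where the infimum is over relaxed controls with $\bar x(0)=x$ and $\bar x(t)\to0$.
\end{Definition}

\section{Sharp Relationship between the VCTS and the ODTS}
We first reduce $V-J$ to a sum of nonnegative terms and bound it in general. We then give the correction $W$, a per-flow formula for $V$, and matching examples.

\subsection{General Error Bound}
Fix $x$. Put $n=1+|x|$, $F=\operatorname{conv}b(U)$ and $T=\lceil C_0n\rceil$, where $C_0$ is a large constant. Let $(\bar x,\bar v)$ attain
\[
\Phi=\min\Big\{\sum_{t=0}^{T-1}\|\bar x(t)\|_w:\ \bar x(0)=x,\ \bar x(t+1)=\bar x(t)+\bar v(t),\ \bar v(t)\in F\Big\},
\]
with $\bar v(T-1)=0$. A \emph{relaxed policy} chooses $v(t)\in F$ as a function of the past disturbances. It generates $X(t+1)=X(t)+v(t)+\xi(t)$ from $X(0)=x$, and its \emph{gap} is $\Gamma=\E\sum_{t<T}\|X(t)\|_w-\Phi$.

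\begin{Lemma}[Gap Representation]\label{L1}
Under Assumption \ref{A1}, $\bar x(t)=0$ for $t\ge T/2-1$, and $|J(x)-\Phi|\le Cn$. Moreover,
\begin{equation}\label{sand}
\inf\Gamma-Cn\ \le\ V(x)-J(x)\ \le\ \inf\big(\Gamma+C\,\E|X(T)|^2\big)+Cn,
\end{equation}
where both infima are over relaxed policies. For each coordinate $i$ there are $s_i(t)\in[-1,1]$ with $s_i(t)\bar x_i(t)=|\bar x_i(t)|$, such that $\bar v(t)$ minimizes $p(t)\cdot v$ over $F$ for the costate $p_i(t)=w_i\sum_{t<t'<T}s_i(t')$. Every relaxed policy satisfies
\begin{equation}\label{gap}
\Gamma=\E\sum_{t<T}\Big[\sum_iw_i\big(|X_i(t)|-s_i(t)X_i(t)\big)+p(t)\cdot\big(v(t)-\bar v(t)\big)\Big].
\end{equation}
\end{Lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{Theorem}[General Error Bound]\label{T1}
Under Assumption \ref{A1}, the following hold for all $x$.
\begin{enumerate}
\item[(a)] $-Cn\le V(x)-J(x)\le Cn^{3/2}$.
\item[(b)] If every $x_k$ is scalar, then $|V(x)-J(x)|\le C(n+\epsilon^{1/2}n^{3/2})$.
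\end{enumerate}
\end{Theorem}
\begin{proof}See Appendix B.\end{proof}

\subsection{The Airy Correction}
\begin{Assumption}[Smooth Scalar Sub-Systems]\label{A2}
Each $x_k$ is scalar, each $U_k$ is an interval, and each $f_k$ is $C^3$. On $U_k$, the derivative $(b_k^0)'$ has no zero, and $(b_k^0)''$ either has no zero or vanishes identically. Finally, $\sigma_k^2=\E\xi_k^2>0$ and $\E|\xi_k|^3<\infty$.
\end{Assumption}

Write $b_k^0(U_k)=[-\mu_k^-,\mu_k^+]$. For small $\epsilon$, Assumption \ref{A1} gives $\mu_k^\pm\ge r/2$. Let $\varphi_k$ be the inverse of $b_k^0$. Put $(e_k,\mu_k)=(1,\mu_k^-)$ if $x_k\ge0$, and $(e_k,\mu_k)=(-1,\mu_k^+)$ otherwise. Without coupling, agent $k$ drains its state fastest with the action $u_k^\circ=\varphi_k(-e_k\mu_k)$, in time $T_k=|x_k|/\mu_k$.

Let $\gamma_{kj}$ be the derivative of $f_k$ with respect to its argument $\epsilon_{kj}u_j$, evaluated at $(u_k^\circ,0)$. The \emph{price} of the action of agent $j$ and the associated \emph{curvature} are
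\begin{equation}\label{price}
\pi_j(t)=\sum_{k\ne j}\epsilon_{kj}\gamma_{kj}e_kw_k(T_k-t)^+,\qquad q_j(t)=\big[\varphi_j''(0)\,\pi_j(t)\big]^+ .
\end{equation}
Let $-\omega=-1.01879\ldots$ be the largest zero of $\Ai'$. Define
\begin{equation}\label{W}
W(x)=\sum_{j=1}^K\Lambda_j\int_{T_j}^\infty q_j(t)^{1/3}\,dt,\qquad \Lambda_j=\omega\Big(\frac{w_j^2\sigma_j^4}{2}\Big)^{1/3}.
\end{equation}
This function is positively homogeneous of degree $4/3$ in $x$ and of degree $1/3$ in the coupling parameters.

\begin{Definition}[Competitive Coupling]
Fix $c_0>0$. The coupling is competitive at $x$ if $\epsilon>0$ and $\epsilon_{kj}\gamma_{kj}e_k\varphi_j''(0)\ge c_0\epsilon$ whenever $x_k\ne0$ and $j\ne k$.
\end{Definition}

\begin{Theorem}[Airy Correction of the Fluid Value Function]\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, there is a constant $\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.
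\begin{enumerate}
\item[(a)] For every $x$,
\[
|V(x)-J(x)-W(x)|\le C\big(n+\epsilon\,n^{3/2}\big).
\]
\item[(b)] For every $x$ at which the coupling is competitive,
\[
|V(x)-J(x)-W(x)|\le C\big(n+\epsilon^{2/3}n^{4/3}\big).
\]
In this part $C$ and $\epsilon_0$ also depend on $c_0$.
\end{enumerate}
\end{Theorem}
\begin{proof}See Appendices C--E.\end{proof}

\begin{Remark}[Interpretation of Theorem \ref{T2}]
After time $T_j$, a corrective velocity $v$ of agent $j$ costs the other agents about $q_jv^2/2$. Balancing this against its own holding cost, agent $j$ lets its state fluctuate on the scale $q_j^{1/3}$ and loses $\Lambda_jq_j^{1/3}$ per epoch. For $n\le\epsilon^{-2}$, this accounts for the whole error up to $O(n)$.
\end{Remark}

\begin{Corollary}[Exact Order under Competitive Coupling]\label{C1}
In the setting of Theorem \ref{T2}(b), suppose that $\max_kT_k-\min_kT_k\ge c_1n$ for a fixed $c_1>0$. Then $W(x)$ has exact order $\epsilon^{1/3}n^{4/3}$, and
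\[
V(x)-J(x)=W(x)\Big[1+O\big(\epsilon^{1/3}+(\epsilon n)^{-1/3}\big)\Big],
\]
with constants that also depend on $c_1$.
\end{Corollary}
\begin{proof}
An agent $j$ with the smallest $T_j$ has $q_j(t)\ge c\epsilon(\max_kT_k-t)^+$. Hence $W\ge c\epsilon^{1/3}n^{4/3}$, and the reverse bound is immediate from \eqref{W}. Now divide the estimate in Theorem \ref{T2}(b) by $W$.
\end{proof}

\subsection{Per-Flow Approximation}
The coupled function $J$ can also be eliminated. Let $\hat u_j$ be the value at $0$ of the chord of $\varphi_j$ over $[-\mu_j^-,\mu_j^+]$, and put $\Pi_j(t)=\min\{\pi_j(t)\varphi_j(0),\,\pi_j(t)\hat u_j\}$.

\begin{Corollary}[Closed-Form Approximation]\label{C2}
Under the hypotheses of Theorem \ref{T2}(a),
\[
V(x)=\sum_k\frac{w_kx_k^2}{2\mu_k}+\sum_j\Big[u_j^\circ\int_0^{T_j}\pi_j\,dt+\int_{T_j}^\infty\Pi_j\,dt\Big]+W(x)+O(n+\epsilon^2n^2).
\]
\end{Corollary}
\begin{proof}See Appendix F.\end{proof}

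\begin{Remark}[Comparison with the Earlier Expansion]
The first sum is the leading part of the per-flow approximation of \cite{ZCLL}. The error term \eqref{old} in their combined expansion is replaced here by $W+O(n)$, and the growth of the second order term in the state is explicit. The bracket need not vanish at $x_j=0$, unlike the first order coefficient prescribed in \cite[Theorem 2]{ZCLL}. The reason is that an agent holding its state at zero still acts on the others.
\end{Remark}

\subsection{Sharpness}
\begin{Theorem}[Matching Lower Bounds]\label{T3}
Let $\epsilon\le1/2$ and $x=(R,0,\dots,0)$ with $R\ge0$.
\begin{enumerate}
\item[(a)] There is a system with two scalar states, satisfying Assumption \ref{A1}, for which $V(x)-J(x)\ge c\epsilon^{1/2}n^{3/2}-Cn$.
\item[(b)] There is a system with three sub-systems, satisfying Assumptions \ref{A1} and \ref{A2}, for which $W\equiv0$ and $V(x)-J(x)\ge c\epsilon n^{3/2}-Cn$.
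\end{enumerate}
In both cases the system data other than the coupling parameters are independent of $\epsilon$ and $R$.
\end{Theorem}
\begin{proof}See Appendix G.\end{proof}
In particular, Theorem \ref{T2}(b) fails if competitiveness is dropped.

\section{Application to Interference Networks}
Consider $K$ transmitter--receiver pairs with static gains $L_{kj}$ and powers $u_k\in[0,P_k]$. The arrivals are i.i.d.\ over time, with positive variances, finite third moments, and means $0<\bar z_k<\log(1+L_{kk}P_k)$. Let $x_k$ be a signed backlog, where negative values represent data delivered ahead of demand. Then $\epsilon_{kj}=L_{kj}$ and
\[
b_k(u)=\bar z_k-\log\Big(1+\frac{L_{kk}u_k}{1+\sum_{j\ne k}L_{kj}u_j}\Big).
\]
Both assumptions hold for small cross gains. Indeed, as a function of $a_k=b_k^0(u_k)$, the map $b$ differs from the identity by a small contraction, so its range contains a ball around zero.

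For $x\ge0$ we have $\gamma_{kj}=L_{kk}P_k/(1+L_{kk}P_k)$ and $\varphi_j''(0)=e^{\bar z_j}/L_{jj}$. The coupling is therefore competitive when the cross gains are positive and of comparable size. For $K=2$ and $T_1\ge T_2$, where $T_k=x_k/(\log(1+L_{kk}P_k)-\bar z_k)$, we obtain
\[
W(x)=\frac{3\omega}{4}\left(\frac{w_1w_2^2\sigma_2^4\,e^{\bar z_2}L_{11}P_1}{2L_{22}(1+L_{11}P_1)}\right)^{1/3}L_{12}^{1/3}\,(T_1-T_2)^{4/3}.
\]
The interference example in \cite{ZCLL} has fading, unbounded powers and nonnegative queues. That variant is not covered by our theorems.

\section{Summary}
For locally controllable weakly coupled systems with unconstrained scalar states and finite variance, the fluid approximation error is $O(n+\epsilon^{1/2}n^{3/2})$. Under Assumption \ref{A2} and small coupling, adding the explicit term $W$ reduces it to $O(n+\epsilon n^{3/2})$. Both coupling-dependent terms are attained. Competitive coupling reduces the remainder to $O(n+\epsilon^{2/3}n^{4/3})$. State constraints and the dependence of the constants on $K$ are not addressed here.

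\section*{Appendix A: Proof of Lemma \ref{L1}}
\emph{Step 1: a uniform quadratic bound.} For type (i), put $h=V-\inf V$ and $\beta=1$. For type (ii), put $h=V_\beta-\inf V_\beta$ and $\theta=(1-\beta)\inf V_\beta$. In both cases $\inf h=0$, $h$ grows at most quadratically, and
\begin{equation}\label{bell}
\theta+h(x)=\min_u\big[\|x\|_w+g(u)+\beta\,\E h(x+b(u)+\xi)\big].
\end{equation}
In particular $\theta\ge0$. We claim that, uniformly in $\beta$ and in the choice of $V$,
\begin{equation}\label{quad}
\theta\le C,\qquad h(x)\le C(1+|x|^2).
\end{equation}

Fix $y$ with $|y|\le R$. We construct a policy and a stopping time $\tau$ with $x(\tau)+b(u(\tau))=y$. Outside a large ball $|x|\le R_0$, use the velocity $-rx/|x|$. The drift of $|x|^2$ there is at most $-r(1+|x|)$.

From a point $x'$ in the ball, make the following attempt. By the law of large numbers, there are an integer $L$ and points $\zeta_1,\dots,\zeta_L$ in the support of $\xi$ with $|\sum_i\zeta_i|+R+R_0\le Lr/2$. First use the velocity $v_0=(y-x'-\sum_i\zeta_i)/(L+1)$. After observing the $i$-th disturbance $\xi^i$ of the attempt, use $v_0+\zeta_i-\xi^i$ if $|\xi^i-\zeta_i|\le r/2$, and otherwise abandon the attempt. With a fixed positive probability the attempt is completed, and its last action hits $y$.

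An attempt and the subsequent return to the ball have bounded expected cost. Hence
\[
\E\sum_{t\le\tau}(1+|x(t)|)\le C_R(1+|x|^2).
\]
By Kolmogorov's inequality, a large state $x'$ keeps half its norm for $c|x'|$ epochs with probability at least $1/2$, and $\tau$ cannot occur during that time. So $\E[1+|x(t)|^2;\tau\ge t]$ is at most a constant times the tail of the convergent series above, and it tends to zero. We may therefore iterate \eqref{bell} up to $\tau$, which gives
\begin{equation}\label{hit}
\theta+h(x)\le C_R(1+|x|^2)+\beta\,\E h(y+\xi).
\end{equation}

Take $y=0$ and average \eqref{hit} over $x$ distributed as $\xi$. This gives $\theta\le C$. Next choose $x_0$ with $h(x_0)\le1$. By \eqref{bell}, $|x_0|\le C$, and some $y=x_0+b(u)$ has $\beta\E h(y+\xi)\le\theta+1$. With this $y$, \eqref{hit} proves \eqref{quad}.

\emph{Step 2: rounding a relaxed policy.} We use a standard argument of Shapley--Folkman type. Suppose that $y(t)$ lies in the dilate $DF$, as $y(0)=0$ does. By Carath\'eodory's theorem, $y(t)+v(t)$ is a nonnegative combination of $D+1$ points of $b(U)$ with coefficients summing to $D+1$. One of these points, $b(u(t))$, has coefficient at least one. Hence
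\[
y(t+1)=y(t)+v(t)-b(u(t))\in DF.
\]
By compactness the choice can be made measurably. The actions $u(t)$ generate the true state $X(t)-y(t)$, which stays within $C$ of $X(t)$.

Iterate \eqref{bell} for $T$ epochs, once under these actions and once under a minimizing policy. Use \eqref{quad}, and let $\beta\uparrow1$ for type (ii). The result is \eqref{sand} with $\Phi$ in place of $J(x)$.

\emph{Step 3: the fluid problem.} From a state of norm $R\ge r$, a straight path to zero costs at most $CR^2$. An optimal path therefore halves its norm within $CR$ epochs. Once its norm is at most $r$, it moves to zero and stays there. Thus $\bar x(t)=0$ for $t\ge T/2-1$ when $C_0$ is large.

Linear interpolation of $\bar x$, followed by the cheapest steady state control, gives $J\le\Phi+Cn$. Conversely, the function $v\mapsto\min\{\int g\,d\nu:\int b\,d\nu=v\}$ is convex and bounded on $F$. It therefore has a subgradient $\zeta$ at zero with $|\zeta|\le C$. The action cost of any fluid path, net of $g^\infty$, is at least the inner product of $\zeta$ with the displacement of the path. Sampling the path at integer times gives $J\ge\Phi-Cn$.

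Finally, write $|\bar x_i|=\max_{|s_i|\le1}s_i\bar x_i$ and apply the minimax theorem. A saddle point gives $s$ and $p$ with the stated properties. Since $\E X(t)-\bar x(t)=\sum_{t'<t}\E(v(t')-\bar v(t'))$, exchanging the order of summation gives \eqref{gap}.\hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{T1}}
Every term of \eqref{gap} is nonnegative, so $V-J\ge-Cn$. The policy $v=\bar v$ has $\E|X(t)-\bar x(t)|^2\le Ct$, so its gap is at most $Cn^{3/2}$ and $\E|X(T)|^2\le Cn$. This proves (a). It also proves (b) when $\epsilon$ is bounded away from zero.

From here through Appendix F, the states are scalar and $\epsilon$ is small. Put $\ell=1+\epsilon n$ and $\Theta_t(u)=p(t)\cdot b(u)$. We have
\[
|p(t)|\le Cn,\qquad p_k(t-1)-p_k(t)=w_ks_k(t),\qquad p(T-1)=0.
\]
Also $\bar v(t)=\int b\,d\nu_t$ for a measure $\nu_t$ supported on the minimizers of $\Theta_t$. Write $\mu_k^+=\max b_k^0$ and $\mu_k^-=-\min b_k^0$. Since $b_k-b_k^0=O(\epsilon)$, both are at least $r/2$.

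\begin{Lemma}[Costate Band]\label{L2}
Fix $k$ and $t_0$. Let $\rho^-\le\rho^+$ be sequences on $[t_0,T-1]$ whose increments are at most $w_k/2$ in absolute value, with $\rho^-(T-1)\le0\le\rho^+(T-1)$. Suppose that $p_k>\rho^+$ implies $\bar v_k<0$, and that $p_k<\rho^-$ implies $\bar v_k>0$. Then there is $\tau\ge t_0$ such that $p_k(t)\in[\rho^-(t),\rho^+(t)]$ exactly when $t\ge\tau$. Moreover:
\begin{enumerate}
\item[(i)] On $[t_0,\tau)$, $\bar x_k$ is nonzero and has constant sign. The costate lies on the corresponding side of the band, at distance at least $w_k(\tau-1-t)/2$.
\item[(ii)] If $\rho^+-\rho^-\le B$, then $|\bar x_k(t)|\le C(1+B)$ for $t\ge\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Suppose that $p_k(t)>\rho^+(t)$. If $\bar x_k(t)\le0$, then $\bar x_k(t+1)<0$, so $p_k(t+1)=p_k(t)+w_k>\rho^+(t+1)$. This repeats up to $T-1$ and contradicts $p_k(T-1)=0$. Hence $\bar x_k(t)>0$. It follows that $p_k-\rho^+$ is larger at $t-1$ than at $t$ by at least $w_k/2$. The other side is symmetric. This proves the existence of $\tau$ and (i).

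For (ii), $p_k-\rho^+$ lies in $[-B,0]$ after $\tau$, and it falls by at least $w_k/2$ per epoch while $\bar x_k>0$. A positive excursion thus lasts $O(1+B)$ epochs, and so does a negative one. Since the velocities are bounded and $\bar x_k(T-1)=0$, (ii) follows.
\end{proof}

\emph{A family of tracking policies.} The following construction is also used for Theorem \ref{T2}. Given times $\tau_j$, call the agents in $I(t)=\{j:t\ge\tau_j\}$ \emph{idle}. Given $0<\lambda\le r/4$, put
\[
\eta=2\lambda/r,\qquad Z_j=X_j-(1-\eta)\bar x_j,\qquad Y_j=\max_{t\le\tau_j}|X_j(t)-\bar x_j(t)|.
\]
Each idle agent chooses a feedback $\delta_j\in[-\lambda,\lambda]$. Draw $u$ from $\nu_t$, and modify each idle component by one of two rules.
\begin{itemize}
\item[(R)] With probability $\eta$, replace $u_j$ by a random choice between a maximizer and a minimizer of $b_j^0$. The choice is weighted so that $b_j^0$ has mean $\delta_j/\eta$.
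\item[(S)] Under Assumption \ref{A2}, change $a_j=b_j^0(u_j)$ to $(1-\eta)a_j+\delta_j$.
\end{itemize}
Both rules are feasible because $|\delta_j/\eta|\le r/2$. Let $v(t)\in F$ be the mean of $b$ at the modified action.

Rule (R) acts with probability $O(\lambda)$, and rule (S) moves the action by $O(\lambda)$. In both cases the mean of $b-b^0$ changes by $O(\epsilon\lambda)$. Therefore
\begin{equation}\label{Z}
v_j=\bar v_j+O(\epsilon\lambda)\quad(t<\tau_j),\qquad Z_j(t+1)=Z_j(t)+\delta_j+O(\epsilon\lambda)+\xi_j(t)\quad(t\ge\tau_j),
\end{equation}
where the error terms are known at time $t$. By Doob's inequality,
\begin{equation}\label{doob}
\E Y_j^2\le Cn+C(\epsilon\lambda n)^2.
\end{equation}
The relation $s_j\bar x_j=|\bar x_j|$ gives
\begin{equation}\label{hold}
|X_j|-s_jX_j\le2(Y_j-|\bar x_j|)^+\quad(t<\tau_j),\qquad |X_j|-s_jX_j\le|Z_j|-s_jZ_j .
\end{equation}

\emph{Proof of (b).} Let $u$ minimize $\Theta_t$. Replacing $u_k$ by a minimizer of $b_k^0$ shows that $p_k(b_k^0(u_k)+\mu_k^-)\le C\epsilon n$. So, for a large constant $C'$, $p_k>C'\ell$ implies $\bar v_k\le-r/4$. Symmetrically, $p_k<-C'\ell$ implies $\bar v_k\ge r/4$. Lemma \ref{L2} with the band $[-C'\ell,C'\ell]$ gives times $\tau_k$ such that
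\[
|\bar x_k(t)|\ge\tfrac r4(\tau_k-1-t)\quad(t<\tau_k),\qquad |p_k(t)|+|\bar x_k(t)|\le C\ell\quad(t\ge\tau_k).
\]

Use rule (R) with $\lambda=(r/4)\ell^{-1/2}$ and $\delta_j=-\lambda\sgn Z_j$. By \eqref{doob}, both $\E Y_j^2$ and $\E Z_j(\tau_j)^2$ are $O(n)$. By \eqref{hold}, the holding terms before $\tau_j$ sum to at most $C(1+Y_j^2)$. Squaring \eqref{Z} and summing gives
\[
\E Z_j(T)^2+\lambda\sum_{\tau_j\le t<T}\E|Z_j(t)|\le Cn.
\]
Changing an idle component changes $\Theta_t$ by $O(\ell)$, so $p\cdot(v-\bar v)\le C\lambda\ell$. Hence $\Gamma\le Cn(\lambda^{-1}+\lambda\ell)\le Cn\sqrt\ell$. Since $X(T)=Z(T)$, \eqref{sand} proves (b).\hfill$\blacksquare$

\section*{Appendix C: A One-Step Airy Estimate}
Fix an agent and omit its index. Put
\[
\chi(v)=\frac{\varphi(v)-\varphi(0)-\varphi'(0)v}{\varphi''(0)},
\]
or $\chi(v)=v^2/2$ if $\varphi$ is affine. On a fixed compact neighborhood $A$ of $[-\mu^-,\mu^+]$, the function $\chi$ is $C^3$, $\chi''\ge c$, and $\chi(v)=v^2/2+O(|v|^3)$. For small $\epsilon$, the set $A$ contains every attainable velocity of the agent.

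\begin{Lemma}[Approximate Solution of the Scalar Bellman Equation]\label{L3}
There is $\lambda_0\in(0,\min\{1,r/4\}]$ with the following property. For $0<\lambda\le\lambda_0$ and $q\ge0$ there is an odd function $G_q$ with $|G_q|\le\lambda$ and $yG_q(y)\ge0$. It satisfies $|G_q(y)|\ge\lambda/2$ for $|y|>C(q^{1/3}+q\lambda^2)$. The function $\Psi_q(y)=q\int_0^yG_q$ satisfies
\begin{equation}\label{dq}
|\Psi_q(y)-\Psi_{q'}(y)|\le C\lambda|q-q'||y|.
\end{equation}
Moreover, the residual $\mathcal L_q(y,v)=w|y|+q\chi(v)+\E\Psi_q(y+v+\xi)-\Psi_q(y)-\Lambda q^{1/3}$ obeys
\begin{equation}\label{res}
\mathcal L_q(y,v)\ge-\frac C\lambda\quad(v\in A),\qquad \mathcal L_q(y,-G_q(y))\le\frac C\lambda\big(1+yG_q(y)\big).
\end{equation}
The constants do not depend on $q$, $\lambda$ or $y$.
\end{Lemma}
\begin{proof}
On $[-\omega,\infty)$, the function $R=-\Ai'/\Ai$ satisfies $R(-\omega)=0$ and $R'=R^2-s$. The standard expansions \cite[Sec.~10.4]{AS} give $R(s)=\sqrt s+1/(4s)+O(s^{-5/2})$, so $R'\sim1/(2\sqrt s)$. Since $R''=2RR'-1$, the derivative $R'$ would stay negative after any zero. Hence $R'>0$ throughout.

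Put $\kappa=(2w/\sigma^4)^{1/3}$ and $\psi(z)=-\sigma^2\log\Ai(\kappa|z|-\omega)$. Then $\psi$ is even and $C^2$, and
\begin{equation}\label{ode}
\tfrac12\sigma^2\psi''+w|z|=\Lambda+\tfrac12(\psi')^2.
\end{equation}
The properties of $R$ show that $\psi''$ is positive, bounded and Lipschitz. They also show that $|\psi'(z)|$ is comparable to $\min\{|z|,|z|^{1/2}\}$, that $|\psi'|\psi''\le C$, and that $|z|\psi''\le C|\psi'|$.

For $q=0$ take $G_0=\lambda\sgn y$, for which \eqref{res} is immediate. For $q>0$ put
\[
d=q^{1/3},\qquad \alpha=\frac{\psi'(y/d)}{d},\qquad G=G_q(y)=\frac{\alpha}{1+|\alpha|/\lambda}.
\]
We have $q\alpha^2\le C|y|$ for all $y$, and $q\alpha^2\ge c|y|$ for $|y|\ge d$. The latter gives the stated lower bound on $|G|$. Also $|q\,\partial_q\alpha|\le C|\alpha|$. Hence $|\partial_q(qG)|\le C|G|\le C\lambda$, which gives \eqref{dq}.

Next,
\[
\Psi_q''(y)=d\,\psi''(y/d)(1+|\alpha|/\lambda)^{-2}=d\,\psi''(y/d)+O(1/\lambda).
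\]
The function $y\mapsto d\,\psi''(y/d)$ is Lipschitz uniformly in $d$. Taylor's formula, the third moment bound and \eqref{ode} now yield
\[
\mathcal L_q(y,v)=q\big[\chi(v)+Gv+\tfrac12\alpha^2\big]+\tfrac12d\,\psi''(y/d)v^2+O(1/\lambda).
\]
From $|\alpha|-|G|=|\alpha||G|/\lambda$ we get
\[
|G|^3/\lambda\le\tfrac12(\alpha^2-G^2)\le\alpha^2|G|/\lambda.
\]

The minimizer of $\chi(v)+Gv$ on $A$ is $O(|G|)$, so the minimum is at least $-G^2/2-C|G|^3$. For small $\lambda_0$ this proves the first bound in \eqref{res}. At $v=-G$, the bracket is at most $C\alpha^2|G|/\lambda$, and $dG^2\le1+q|G|^3$. Since $q|G|^3\le q\alpha^2|G|\le CyG$, the second bound follows.
\end{proof}

\section*{Appendix D: Structure of the Coupled Fluid Solution}
Put $m=1+\epsilon^2n$. Take $\lambda=\lambda_0m^{-1/2}$ in case (a) of Theorem \ref{T2}, and $\lambda=\lambda_0m^{-1/3}$ in case (b). In both cases the theorem asserts that $|V-J-W|\le Cn/\lambda$. We repeatedly use the elementary bounds
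\begin{equation}\label{elem}
q_j\le C\ell,\qquad \epsilon\ell\le m,\qquad \ell^2\le2nm,\qquad \lambda^{-2}\le Cm,\qquad m\lambda^2\le C/\lambda,\qquad \ell^{4/3}\le Cn/\lambda.
\end{equation}

\begin{Lemma}[Decomposition along the Fluid Path]\label{L4}
In either case there are times $\tau_j=T_j+O(\ell)$ with $\tau_j\le T/2$, sequences $\rho_j$ with increments $O(\epsilon)$, and a constant $C_3$ such that the following hold.
\begin{enumerate}
\item[(P1)] For $t\ge\tau_j$, $|p_j(t)-\rho_j(t)|+|\bar x_j(t)|\le C\lambda^{-2}$.
\item[(P2)] Put $\underline q_j=(q_j-C_3\lambda^{-3})^+$ and $S(t)=\{j\in I(t):\underline q_j(t)>0\}$. For every $v\in F$,
\[
p\cdot(v-\bar v)\ge\sum_{j\in S(t)}\big[\underline q_j\chi_j(v_j)+\lambda^{-3}v_j^2\big]-C/\lambda.
\]
\item[(P3)] With a suitable choice between (R) and (S), the tracking policy satisfies
\[
p\cdot(v-\bar v)\le\sum_{j\in I(t)}q_j\chi_j(\delta_j)+C/\lambda.
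\]
\item[(P4)] If this policy uses $\delta_j=-G_{q_j(t)}(Z_j(t))$, then $\E Y_j^2\le Cn$ and $\E\sum_{t<\tau_j}(|X_j|-s_jX_j)\le Cn/\lambda$.
\end{enumerate}
\end{Lemma}

The right side of (P2) is convex in $v$, so it suffices to prove (P2) for $v\in b(U)$.

\subsection*{1) Common Preliminaries}
Use $a_k=b_k^0(u_k)$ as the action coordinates. Then $b(a)-a$ has $C^2$ norm $O(\epsilon)$, and $\partial_i\partial_jb_k=O(\epsilon^2)$ for distinct $i,j,k$. If $a_k=-e_k\mu_k$ and $j\ne k$, then
\begin{equation}\label{db}
\partial_jb_k=\epsilon_{kj}\gamma_{kj}\varphi_j'(a_j)+O(\epsilon^2),\qquad \partial_j^2b_k=\epsilon_{kj}\gamma_{kj}\varphi_j''(a_j)+O(\epsilon^2).
\end{equation}

Let $N(t)=\max_k|p_k(t)|$, which has bounded increments. Choose $C_1$ with $|\partial_k\Theta_t-p_k|\le C_1\epsilon N/2$. When $|p_k|>C_1\epsilon N$, the function $\Theta_t$ is strictly monotone in $a_k$, so its minimizers have $a_k$ at an endpoint. Lemma \ref{L2} thus applies from $t_0=0$ to the band $[-C_1\epsilon N,C_1\epsilon N]$. Call the resulting time $t_k$.

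For $t<t_k$ we have $s_k=e_k$, $e_kp_k>0$ and $\bar v_k=-e_k\mu_k+O(\epsilon)$, and
\begin{equation}\label{mono}
e_k\,\partial_k\Theta_t>C_1\epsilon N/2\quad\text{at every action}.
\end{equation}
For $t\ge t_k$, both $p_k$ and $\bar x_k$ are $O(\ell)$. It follows that $t_k=T_k+O(\ell)$ and that $p_k(t)=e_kw_k(T_k-t)^++O(\ell)$ for all $t$. Consequently, for $t\ge t_j$,
\begin{equation}\label{pip}
\sum_{k:\,t<t_k}\epsilon_{kj}\gamma_{kj}p_k=\pi_j+O(m).
\end{equation}

All minimizers of $\Theta_t$ lie in the face $\mathcal A_t=\{a:a_k=-e_k\mu_k\text{ whenever }t<t_k\}$. On this face, for $t\ge t_i,t_j$, equations \eqref{db} and \eqref{pip} give
\begin{equation}\label{dT}
\partial_j\Theta_t=p_j+\pi_j\varphi_j'(a_j)+O(m),\qquad \partial_i\partial_j\Theta_t=\mathbf 1_{\{i=j\}}\pi_j\varphi_j''(a_j)+O(m).
\end{equation}
In both cases we shall have $\tau_j\ge t_j$. As in Appendix B, the holding terms before $t_j$ sum to at most $C(1+Y_j^2)$. The bound $\tau_j\le T/2$ will hold because Lemma \ref{L2}(i) gives $\bar x_j(t)\ne0$ for all $t<\tau_j$.

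\subsection*{2) Proof in Case (a)}
Here $m\le C\lambda^{-2}$. If $q_j(t)>0$, put $\rho_j=-\pi_j\varphi_j'(0)$. Otherwise let $\rho_j$ be $-\pi_j$ times the slope of the chord of $\varphi_j$. This is a continuous piecewise linear function of $\pi_j$, so its increments in time are $O(\epsilon)$. It vanishes at $T-1$ because $T-1\ge\max_kT_k$. Define
\[
\Xi_j(a_j)=\rho_ja_j+\pi_j\varphi_j(a_j)-\Pi_j.
\]
If $q_j>0$, then $\Xi_j=q_j\chi_j$. If $q_j=0$, then $\Xi_j$ is concave and vanishes at both endpoints. In both cases $\Xi_j\ge0$. By \eqref{dT}, on $\mathcal A_t$ and for $t\ge t_j$,
\begin{equation}\label{dXi}
\partial_j\Theta_t=p_j-\rho_j+\Xi_j'(a_j)+O(m).
\end{equation}

\emph{(P1).} Suppose that $p_j-\rho_j>C_2m$, with $C_2$ large. If $q_j=0$, moving $a_j$ to its left endpoint strictly lowers $\Theta_t$. If $q_j>0$, choose $C'$ with $|b_j(a)-a_j|\le C'\epsilon$. Since $\epsilon q_j\le Cm$, the derivative \eqref{dXi} is positive for $a_j\ge-C'\epsilon$. In either situation every minimizer has $b_j<0$, so $\bar v_j<0$. The opposite sign is symmetric.

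Apply Lemma \ref{L2} from $t_0=t_j$ to the band $[\rho_j-C_2m,\rho_j+C_2m]$. This defines $\tau_j$ and gives (P1). Since $|p_j-\rho_j|\le C\ell$ at $t_j$, part (i) gives $\tau_j-t_j\le C\ell$.

\emph{(P2).} Let $v=b(a)$. Moving $a$ to the face $\mathcal A_t$ does not increase $\Theta_t$, by \eqref{mono}. Then move $a_j$ to zero for each $j\in S(t)$. By \eqref{dXi} and $v_j=a_j+O(\epsilon)$,
\[
p\cdot(v-\bar v)\ge\sum_{j\in S(t)}\big[q_j\chi_j(a_j)-Cm|a_j|\big]\ge\sum_{j\in S(t)}\big[q_j\chi_j(v_j)-Cm(|v_j|+\epsilon)\big].
\]
If $j\in S(t)$, then $\epsilon\lambda^{-3}\le\epsilon q_j\le Cm$. Hence $\epsilon\le C\lambda$ and $m\epsilon\le C/\lambda$. Also $Cm|v_j|\le\lambda^{-3}v_j^2+C/\lambda$. Since $\chi_j(v_j)\ge cv_j^2$, a large $C_3$ gives (P2).

\emph{(P3).} Use (R) when $q_j=0$ and (S) when $q_j>0$. By \eqref{dXi}, the mean increase of $\Theta_t$ is that of $\sum_{j\in I(t)}\Xi_j$, up to $O(m\lambda)=O(1/\lambda)$. Rule (R) does not increase $\Xi_j$.

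For rule (S), compare a minimizer $a$ with the action obtained by setting $a_j=0$. This gives $q_j\chi_j(a_j)\le Cm|a_j|$, so $q_j|a_j|\le Cm$. Now (P3) follows from
\[
\chi_j((1-\eta)a_j+\delta_j)\le\chi_j(a_j)+\chi_j(\delta_j)+C|a_j|\lambda.
\]

\emph{(P4).} Since $\epsilon\lambda n\le\sqrt n$, \eqref{doob} gives $\E Y_j^2\le Cn$. By \eqref{hold}, the epochs in $[t_j,\tau_j)$ contribute at most $C\ell\sqrt n\le Cn/\lambda$.

\subsection*{3) Proof in Case (b)}
\emph{Regularity of the minimizer.} Suppose that $N(t)>0$. An index attaining $N(t)$ has $t<t_k$, while the free coordinates of $\mathcal A_t$ have $|p_j|\le C\epsilon N$. By \eqref{db}, the Hessian of $\Theta_t$ on this face is diagonal up to $O(\epsilon^2N)$, with entries
\[
\varphi_j''(a_j)\sum_{k:\,t<t_k}\epsilon_{kj}\gamma_{kj}p_k\ge c\epsilon N.
\]
The inequality is where competitiveness is used. Hence $\Theta_t$ has a unique minimizer $\bar a(t)$. If $N(t)=0$, choose $\bar a(t)$ arbitrarily.

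If $\epsilon N(t)\ge1$, the same Hessian bound holds for $\Theta_t$ on the larger face $\mathcal A_{t+1}$, because its free coordinates also have $|p_j(t)|\le C\epsilon N(t)$. The difference $\Theta_{t+1}-\Theta_t$ has a bounded Lipschitz constant. Strong convexity therefore gives
\begin{equation}\label{da}
|\bar a(t+1)-\bar a(t)|\le\frac{C}{1+\epsilon N(t)}.
\end{equation}
This bound is trivial when $\epsilon N(t)<1$.

\emph{(P1).} Let $a_j^*(a_{-j})=O(\epsilon)$ solve $b_j(a_j^*,a_{-j})=0$. Its derivatives are $O(\epsilon)$. Define
\[
Q_{kj}(a_{-j})=\frac{\partial_jb_k}{\partial_jb_j}(a_j^*,a_{-j}),\qquad \rho_j(t)=-\sum_{k\ne j}p_k(t)\,Q_{kj}(\bar a_{-j}(t)).
\]
Both $Q_{kj}$ and $\partial_kQ_{kj}$ are $O(\epsilon)$, while $\partial_iQ_{kj}=O(\epsilon^2)$ for $i\ne j,k$. The coordinate $\bar a_k$ can change between $t$ and $t+1$ only if $t+1\ge t_k$, and then $|p_k(t)|\le C(1+\epsilon N(t))$. Together with \eqref{da}, these facts show that $\rho_j$ has increments $O(\epsilon)$.

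At $(a_j^*,\bar a_{-j})$ we have $\partial_j\Theta_t=(p_j-\rho_j)\partial_jb_j$. For $t\ge t_j$ and $N>0$, the function $\Theta_t(\cdot,\bar a_{-j})$ is strictly convex with second derivative at most $C\ell$. Also $|p_j-\rho_j|\le C\epsilon N\le C\ell$. Consequently,
\begin{equation}\label{sign}
\sgn\bar v_j=-\sgn(p_j-\rho_j),\qquad |\bar v_j|\ge c|p_j-\rho_j|/\ell.
\end{equation}
When $N=0$ we have $p_j=\rho_j=0$.

Lemma \ref{L2} now applies from $t_0=t_j$ with $\rho^-=\rho^+=\rho_j$. It gives (P1), indeed with $\bar x_j=O(1)$ after $\tau_j$. By part (i) and \eqref{sign}, it also gives
\begin{equation}\label{par}
\tau_j-t_j\le C(1+\epsilon N(t_j)),\qquad |\bar x_j(t)|\ge c(\tau_j-1-t)^2/\ell\quad(t_j\le t<\tau_j).
\end{equation}
If $N(t)=0$, all agents are idle. If $N(t)>0$, every idle agent has $\bar v_j=0$ and $\bar a_j=O(\epsilon)$.

\emph{(P3).} Always use rule (S). There is nothing to prove when $N=0$. Otherwise, for $a\in\mathcal A_t$ and $h=a-\bar a$, \eqref{dT} gives
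\begin{equation}\label{tay}
\Theta_t(a)-\Theta_t(\bar a)=\nabla\Theta_t(\bar a)\cdot h+\sum_{j:\,t\ge t_j}q_jB_j+O(m|h|^2),
\end{equation}
where $B_j=h_j^2\int_0^1(1-z)\chi_j''(\bar a_j+zh_j)\,dz\ge ch_j^2$. For an idle agent $\bar a_j$ is an interior point, so $\partial_j\Theta_t(\bar a)=0$. Moreover $B_j=\chi_j(h_j)+O(\epsilon h_j^2)$. Rule (S) has $h_j=\delta_j+O(\epsilon\lambda)$. This proves (P3), with error $O(m\lambda^2)=O(1/\lambda)$.

\emph{(P2).} We may assume that $S(t)$ is nonempty. By \eqref{pip},
\[
c\epsilon N-Cm\le q_j\le C\epsilon N+Cm\qquad(t\ge t_j).
\]
For large $C_3$ it follows that $\epsilon N$, and every $q_j$ with $t\ge t_j$, is at least $cC_3\lambda^{-3}$.

Let $a$ be any action, and put $v=b(a)$ and $h=a-\bar a$. By \eqref{mono}, moving $a$ to $\mathcal A_t$ lowers $\Theta_t$ by at least $c\epsilon N\sum_{k:t<t_k}h_k^2$. On the face use \eqref{tay}, whose linear term is nonnegative. For $j\in S(t)$ we have $v_j=h_j+O(\epsilon|h|)$, so $B_j=\chi_j(v_j)+O(\epsilon|h|^2)$. Altogether,
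\[
p\cdot(v-\bar v)\ge\sum_{j\in S(t)}\underline q_j\chi_j(v_j)+(cC_3\lambda^{-3}-Cm)|h|^2,
\]
where $c$ and $C$ do not depend on $C_3$. Since $m\le\lambda^{-3}$, a large $C_3$ gives (P2).

\emph{(P4).} We first show that $\bar a$ has bounded total variation on $[0,\max_k\tau_k)$. Outside the windows $[t_j-1,\tau_j]$, each coordinate satisfies either $a_j=-e_j\mu_j$ or $b_j(a)=0$. These equations determine $a$ uniquely because $b(a)-a$ is a contraction. Thus $\bar a$ is constant between windows. On the $j$-th window, \eqref{par} shows that $1+\epsilon N$ is comparable to $1+\epsilon N(t_j)$. By \eqref{da} and \eqref{par}, the variation there is $O(1)$.

Let $k\notin I=I(t)$. Expand $b$ at $\bar a$ and eliminate the change of the idle actions. This gives
\[
v_k-\bar v_k=(\partial_Ib_k)(\partial_Ib_I)^{-1}(v_I-\bar v_I)+O(\epsilon\lambda^2).
\]
The coefficients have size and total variation $O(\epsilon)$, since $I$ changes at most $K$ times. Put $M=\max_{t\le T}|\sum_{t'<t}\xi(t')|$ and $Y=\max_{t\le T}|X(t)-\bar x(t)|$. The partial sums of $v-\bar v$ are bounded by $Y+M$. Summation by parts and $\epsilon\lambda^2n\le\sqrt n$ give
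\[
Y_k\le C(M+\epsilon Y+\sqrt n).
\]

Next, $q_j^{1/3}+q_j\lambda^2\le C\sqrt n$. By Lemma \ref{L3} and \eqref{Z}, the drift of $Z_j$ points toward zero whenever $|Z_j|>C\sqrt n$. Considering the last epoch at which $Z_j$ was below $C\sqrt n$, and likewise for $-Z_j$, we get
\[
|Z_j(t)|\le|Z_j(\tau_j)|+C\sqrt n+2M\qquad(t\ge\tau_j).
\]
Hence $Y\le C(M+\sqrt n)+C\epsilon Y$. For small $\epsilon$, Doob's inequality gives $\E Y^2\le Cn$.

Finally, by \eqref{hold} and \eqref{par}, the epochs in $[t_j,\tau_j)$ contribute at most
\[
C\,\E\big[Y_j(1+\sqrt{\ell Y_j})\big]\le C\ell^{1/2}n^{3/4}\le Cnm^{1/4}\le Cn/\lambda.
\]
This completes the proof of Lemma \ref{L4}.\hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{T2}}
We begin with two estimates. First, $q_j$ is $O(\epsilon)$-Lipschitz, $q_j\le C\ell$, and $\tau_j=T_j+O(\ell)$. By \eqref{elem},
\begin{equation}\label{riem}
\sum_j\Lambda_j\sum_{\tau_j\le t<T}q_j(t)^{1/3}=W(x)+O(n/\lambda).
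\end{equation}
The same holds for $\underline q_j$, because $0\le q_j^{1/3}-\underline q_j^{1/3}\le C/\lambda$.

Second, let $H\subset[\tau_j,T-1]$ be an interval of integers and $y$ a real sequence. Then
\begin{equation}\label{sbp}
\Big|\sum_Hw_js_j(t)y(t)\Big|\le C\Big(\epsilon+\frac{\lambda^{-2}}{|H|}\Big)\sum_H|y(t)|+C\lambda^{-2}\sum_H|y(t+1)-y(t)|.
\end{equation}
Indeed, after the first epoch of $H$, the number $w_js_j(t)$ is the decrement of $p_j-\rho_j$ plus $O(\epsilon)$. Sum by parts and use (P1). The first term and the boundary terms are controlled by
\[
\max_H|y|\le|H|^{-1}\sum_H|y|+\sum_H|y(t+1)-y(t)|.
\]

\emph{Lower bound.} Take any relaxed policy and insert (P2) into \eqref{gap}. Fix $j$ and omit its index. Since $\pi_j$ is piecewise linear, the epochs with $j\in S(t)$ form at most $K$ maximal intervals $H$. Discard the nonnegative holding terms outside them. The contribution of $H$ is
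\[
\Gamma_H=\E\sum_H\big[w(|X|-sX)+\underline q\chi(v)+\lambda^{-3}v^2\big]\ge0.
\]
Put $P_H=\E\sum_H[w|X|+\underline q\chi(v)]$. Apply \eqref{sbp} to $y=\E X$, and use $C\lambda^{-2}|v|\le\lambda^{-3}v^2+C'/\lambda$. This gives
\[
\Gamma_H\ge\big(1-C\epsilon-C\lambda^{-2}/|H|\big)P_H-C|H|/\lambda.
\]

Now sum the first bound in \eqref{res} over $H$, with parameter $\underline q(t)$. The initial value of $\Psi$ is nonnegative, and $\underline q=0$ at the epoch after $H$. By \eqref{dq}, the changes of parameter cost at most $C\epsilon(P_H+|H|)$. Hence
\[
P_H\ge(1-C\epsilon)\Lambda\sum_H\underline q^{1/3}-C|H|/\lambda.
\]
Combine the last two bounds, using $\Gamma_H\ge0$ instead if the coefficient of $P_H$ is negative. We obtain
\[
\Gamma_H\ge\Lambda\sum_H\underline q^{1/3}-C(\epsilon n+\lambda^{-2})\ell^{1/3}-Cn/\lambda.
\]
The middle term is $O(n/\lambda)$, by \eqref{elem} and $\lambda^{-1}\ell^{1/3}\le Cn$. Summing over $H$ and $j$ and using \eqref{riem} gives $\Gamma\ge W-Cn/\lambda$.

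\emph{Upper bound.} Use the policy of (P3) and (P4). Fix $j$ and omit its index. All sums below are over $\tau_j\le t<T$. Put $\Sigma=\sum\E|Z(t)|$. By (P1) and (P4), $\E Z(\tau_j)^2\le Cn$. Squaring \eqref{Z} gives
\begin{equation}\label{sq}
\E Z(T)^2+2\sum\E\big[Z\,G_q(Z)\big]\le Cn+C\epsilon\lambda\Sigma.
\end{equation}

Sum the second bound in \eqref{res} along $Z$. The terminal value of $\Psi$ is nonnegative, and there are three further errors.
\begin{itemize}
\item The function $\Psi_q$ is $q\lambda$-Lipschitz, so the velocity error in \eqref{Z} costs at most $Cq\epsilon\lambda^2\le C/\lambda$ per epoch.
\item By \eqref{dq}, the changes of $q$ cost at most $C\epsilon\lambda(\Sigma+n)$ in total.
\item The initial value of $\Psi$ has mean at most $C\ell\lambda\sqrt n\le Cn/\lambda$.
\end{itemize}
Together with \eqref{sq}, this yields
\begin{equation}\label{up}
\E\sum\big[w|Z|+q\chi(\delta)\big]\le\Lambda\sum q^{1/3}+Cn/\lambda+C\epsilon\Sigma.
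\end{equation}
For small $\epsilon$ it follows that $\Sigma\le Cn(\ell^{1/3}+1/\lambda)$. By \eqref{elem}, $\epsilon\Sigma\le(\ell/n)\Sigma\le Cn/\lambda$. Then \eqref{sq} gives $\E Z(T)^2\le Cn$.

Apply \eqref{sbp} to $y=\E Z$ on $H=[\tau_j,T-1]$. The increments of $y$ are $O(\lambda)$, and $\epsilon+\lambda^{-2}/|H|\le C\ell/n$. Thus $|\sum ws\,\E Z|\le Cn/\lambda$.

Insert this bound, \eqref{hold}, \eqref{up}, (P3) and (P4) into \eqref{gap}. By \eqref{riem}, $\Gamma\le W+Cn/\lambda$. Since $X(T)=Z(T)$, the two bounds on $\Gamma$ and \eqref{sand} give $|V-J-W|\le Cn/\lambda$.\hfill$\blacksquare$

\section*{Appendix F: Proof of Corollary \ref{C2}}
By Theorem \ref{T2}(a) and Lemma \ref{L1}, it suffices to compute $\Phi$ up to $O(nm)$. We use the notation of case (a) in Appendix D. We have $\bar x_k=O(m)$ after $\tau_k$, and $\bar x_k=O(\ell)$ within $O(\ell)$ epochs of $T_k$. Since $\ell^2\le2nm$,
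\[
\Phi=\sum_kw_ke_k\sum_{t<T_k}\bar x_k(t)+O(nm)=\sum_kw_k\Big[|x_k|T_k+e_k\sum_t(T_k-t)^+\bar v_k(t)\Big]+O(nm).
\]
Put $\bar u_j(t)=\int u_j\,d\nu_t$. For $t<t_k$,
\[
\bar v_k=-e_k\mu_k+\sum_{j\ne k}\epsilon_{kj}\gamma_{kj}\bar u_j+O(\epsilon^2).
\]
Using this formula also for $t_k\le t<T_k$ causes an error $O(\ell^2)$. Therefore
\[
\Phi=\sum_k\frac{w_kx_k^2}{2\mu_k}+\sum_j\sum_t\pi_j(t)\bar u_j(t)+O(nm).
\]

Before $t_j$ we have $\bar u_j=u_j^\circ$. The $O(\ell)$ epochs around $T_j$ contribute $O(\ell^2)$. After $\tau_j$, compare a minimizer of $\Theta_t$ with the action obtained by moving $a_j$ to a zero of $\Xi_j$. By \eqref{dXi}, this shows that $0\le\Xi_j(a_j)\le Cm$. Averaging over $\nu_t$ gives
\[
\pi_j\bar u_j=\Pi_j-\rho_j\bar v_j+O(m).
\]
Summation by parts and $\bar x_j=O(m)$ give $\sum_{t\ge\tau_j}\rho_j\bar v_j=O(\epsilon nm)$. Replacing the sums over $t$ by integrals costs $O(n)$, which completes the proof.\hfill$\blacksquare$

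\section*{Appendix G: Proof of Theorem \ref{T3}}
Take $g=0$, unit weights, and independent standard Gaussian disturbances.

For (a), let $u_1\in[-1,1]$ and $u_2=(u_2',u_2'')\in[0,1]^2$, with
\[
b_1=u_1+\epsilon(u_2'+u_2''),\qquad b_2=u_2'-u_2''.
\]
Put $\mu=1$, $\kappa=\epsilon$, $X'=X_2$ and $v'=v_2$.

For (b), let $u\in[-1,1]^3$, with
\[
b_1=u_1+(\epsilon u_2)(\epsilon u_3),\qquad b_2=u_2,\qquad b_3=u_3.
\]
Assumption \ref{A2} holds, and $W\equiv0$ because every $\varphi_j$ is affine. Put $\mu=1+\epsilon^2$, $\kappa=\epsilon^2$, $X'=X_2+X_3$ and $v'=v_2+v_3$. Note that $u_2u_3\ge|u_2+u_3|-1$.

Both systems satisfy Assumption \ref{A1} with $r=1/2$. In both, $(-\mu,0,\dots,0)\in F$, and $v_1\ge-\mu+\kappa|v'|$ on $F$. The first fact gives $J(x)\le R^2/(2\mu)$. The second gives
\[
\E X_1(t)\ge R-\mu t+\kappa\sum_{t'<t}\E|v'(t')|.
\]

Let $L=\lfloor\kappa R/8\rfloor$. If $L<2$, the claim follows from Theorem \ref{T1}(a). Otherwise, sum the last bound over $t\le R/\mu$. Lemma \ref{L1} then yields
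\[
V(x)-J(x)\ge\inf\ \E\sum_{t<R/4}\big[|X'(t)|+L|v'(t)|\big]-Cn.
\]
Consider a block of $L$ epochs starting at $t_0$. Let $S_i$ be the disturbance accumulated by $X'$ in its first $i$ epochs. For $0\le i<L$,
\[
\E|X'(t_0+i)|+\sum_{t_0\le t<t_0+L}\E|v'(t)|\ge\E|X'(t_0)+S_i|\ge\E|S_i|\ge c\sqrt i,
\]
because $S_i$ is symmetric and independent of $X'(t_0)$. Summing over $i$ shows that each block contributes at least $cL^{3/2}$. There are at least $cR/L$ disjoint blocks. Hence $V(x)-J(x)\ge c\kappa^{1/2}n^{3/2}-Cn$, which proves both parts.\hfill$\blacksquare$

\end{document}
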